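\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}

\begin{document}

\title{Bounding the Time to Learn Equilibria in Games\\ by One-Round Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bournez and Cohen stated that, in a game with a multiaffine Lyapunov function
$F$, their distributed learning algorithm with step $b=\mathcal O(\eps)$ almost
surely reaches an $\eps$-Nash equilibrium, in expected time
$\mathcal O(F(Q(0))/\eps)$. We prove the almost sure assertion in a few lines,
for all games. The time bound cannot be proved as stated: we show that it is
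false, whether time is counted in rounds or on the scale of the mean-field
equation. We give short proofs of two corrected forms. When the stationary
points are hyperbolic, as they are in almost every potential game,
$\mathcal O(b^{-1}\log(1+F(Q(0))/b))$ rounds suffice. For $b$ of order $\eps$
this is tight, and it implies the stated bound on the mean-field scale. Without
hyperbolicity, a smaller step gives a bound that is linear in $F(Q(0))$ and
polynomial in $1/\eps$. Each proof adds an explicit logarithmic term to $F$ and
estimates the change of the sum in a single round.
\end{abstract}

\section{Introduction}

Suppose that some agents play a game repeatedly, that each one sees nothing but
her own cost, and that she reacts by slightly changing the probabilities of her
choices. One would like to know how long it takes until nobody has much to gain
by deviating. The main theorem of Bournez and Cohen \cite[Theorem~5]{BC}
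addresses this question for games in which some function decreases along the
averaged dynamics. The obstacle is that the averaged dynamics also stops at
points that are not equilibria, and there this function measures no progress.
Our aim is to get past such points by an argument that is as short as possible,
and to find out which time bounds are true.

\vspace{0.1cm}
\textbf{Basic game theory framework.}
We keep the notation of \cite{BC}. Player $i\in\{1,\dots,n\}$ has $m_i$ pure
strategies, identified with the corners $e_\ell$ of her simplex $K_i$ of mixed
strategies. Profiles are written $Q=(q_i,Q_{-i})\in K=\prod_iK_i$. We abbreviate
a pair $(i,\ell)$ by $a$, so that $q_a=q_{i,\ell}$. Norms are Euclidean. Player
$i$ pays a random cost $r_i$ whose law depends only on the pure profile that is
played.

Fix a decreasing function $\gamma:\R\to(0,1]$. As in \cite{BC}, equilibria refer
to the costs seen through $\gamma$, normalized to be at least $1$. We take
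$u_i(Q)=2-\E[\gamma(r_i)\mid Q]\in[1,2]$, which for affine $\gamma$ is an
increasing affine function of the expected cost. A profile is an
\emph{$\eps$-Nash equilibrium} if $u_i(e_\ell,Q_{-i})\ge(1-\eps)u_i(Q)$ for all
$i,\ell$. With $R(Q)=\max_{i,\ell}\,(u_i(Q)-u_i(e_\ell,Q_{-i}))$, we have
\begin{equation}\label{eq:regret}
R(Q)\le\eps\quad\Longrightarrow\quad Q\text{ is an $\eps$-Nash equilibrium}
\quad\Longrightarrow\quad R(Q)\le2\eps .
\end{equation}
Another normalization would only change $\eps$ by a constant factor.

\vspace{0.1cm}
\textbf{Ordinal and potential games.}
A function $\phi$ of the pure profiles is an \emph{exact potential} if each
unilateral deviation, say by player $i$, changes $\phi$ and $u_i$ by the same
amount. It is an \emph{ordinal potential} if the two changes always have the
same sign \cite{MS}. A function on $K$ is \emph{multiaffine} if it is affine in
each $q_i$ separately. Its value at $Q$ is then the mean of its values at the
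corners of $K$, the corner being drawn according to $Q$.

\section{Stochastic Learning Algorithms}

\textbf{The algorithm.}
Fix $0<\alpha<1$ and positive probabilities $p_1,\dots,p_n$ of sum $1$. The
\emph{perturbed replicator-like dynamics} with step $b$ runs as
follows.\footnote{The definition in \cite{BC} allows a further error term, which
is set to zero in the analysis leading to Theorem~5 there. We do the same. An
arbitrary error term could cancel the exploration moves and freeze the process
at any corner.}

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
$\bullet$ Start from any $Q(0)\in K$. In each round:

\quad$\bullet$ Every player $i$ draws a pure strategy $s_i$ from $q_i$ and
observes her cost $r_i$.

\quad$\bullet$ A single player, who is $i$ with probability $p_i$, makes one of
two moves:

\qquad with probability $\alpha$ she \emph{reinforces}:
$q_i\leftarrow q_i+b\,\gamma(r_i)(e_{s_i}-q_i)$;

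\qquad otherwise she \emph{explores}: $q_i\leftarrow q_i+b^2(e_j-q_i)$, with $j$
uniform in $\{1,\dots,m_i\}$.
\end{minipage}}

\medskip
Let $\tau$ be the first round $t\ge0$ at which $Q(t)$ is an $\eps$-Nash
equilibrium, and let $T(\eps)$ be its expectation. One round lasts $b$ units of
time for the mean-field equation \eqref{eq:ode} below, so the expected time on
that scale is $bT(\eps)$.

Throughout, $0<\eps\le1$, $0<b\le1/3$ and $L=\log(1/b)\ge1$. The letters $c,C$
denote positive constants that may change from line to line. They may depend on
the game, on its Lyapunov function $F$ and on $\gamma,\alpha,(p_i)$, but not on
$\eps$, $b$ or $Q(0)$.

\vspace{0.2cm}
\textbf{Results.}
Theorem~5 of \cite{BC} makes two assertions about games with a multiaffine
Lyapunov function $F$, for $b=\mathcal O(\eps)$ and all initial states. The first
is that $\tau$ is almost surely finite. We prove this for every game
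(Theorem~\ref{th:as}).

The second is that the expected time is $\mathcal O(F(Q(0))/\eps)$. Taken
literally this is a bound on $T(\eps)$, while the argument in \cite{BC} aims at a
bound on $bT(\eps)$. \emph{Both are false}, already for exact potential games,
and for every choice of $b=\mathcal O(\eps)$ (Proposition~\ref{prop:lower}). So
we do not prove this assertion as printed. We prove the following instead.
\begin{itemize}
\item If the stationary points are hyperbolic and $b\le c\eps$, then
$bT(\eps)\le C\log(1+F(Q(0))/b)$ (Theorem~\ref{th:hyp}). For $b$ of order $\eps$,
this gives the bound of \cite{BC} on the mean-field scale, with $F(Q(0))/\eps$
improved to its logarithm. In rounds it gives
$\mathcal O(\eps^{-1}\log(1/\eps))$ as $\eps\to0$, which is optimal.
\item For every game with a multiaffine Lyapunov function there is an exponent
$k$ such that $bT(\eps)\le CF(Q(0))(L/\eps^2)^k$ whenever $b\le c(\eps^2/L)^k$
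(Theorem~\ref{th:all}). For exact potential games, $k=2$.
\end{itemize}
Ordinal potential games enter the statement of \cite{BC} through
\cite[Theorem~4]{BC}, according to which they have multiaffine Lyapunov
functions. This is false as well (Proposition~\ref{prop:ordinal}). For ordinal
games without such a function, and for non-hyperbolic games with $b$ of order
$\eps$, we only obtain $T(\eps)<\infty$. In particular, we leave open whether the
weaker bound $bT(\eps)=\mathcal O(1/\eps)$ holds in these two cases.

\vspace{0.1cm}
\textbf{Related work.}
Reinforcement dynamics of this kind were related to the replicator equation in
\cite{SPT}. Stochastic stability of perturbed variants is studied in
\cite{Chasparis}. The only earlier argument that we know for the hitting time of
the present algorithm is that of Bournez and Cohen. From it we take the
identity \eqref{eq:affine} and the use of Foster's criterion. It needs $F$ to
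decrease in expectation outside the $\eps$-Nash equilibria. But at a corner only
exploration acts, and it may increase $F$, so \cite{BC} turns to a sketch about
sequences of several rounds. Lemma~\ref{lem:log} below replaces that step.

For diffusions with small noise, the logarithmic exit time from a hyperbolic
point is due to Kifer \cite{Kifer}. The closest analogue of
Theorem~\ref{th:hyp} is in \cite{YHL}, where a gradient flow with uniformly
elliptic noise is shown to approach a local minimum in logarithmic time, by
chaining exit estimates from one saddle to the next. Here time is discrete, the
field need not be a gradient, and the noise degenerates on the boundary of $K$.
Our proof uses no diffusion approximation, no invariant manifold and no exit
distribution.

Several ingredients are known. Escape from unstable points by means of a local
test function appears in \cite{Pemantle}, and the modification of an energy near
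its saddles in \cite{MeS}. The quadratic forms in Lemma~\ref{lem:local} are
Lyapunov's. Logarithms of coordinates are standard test functions for replicator
equations, and the instability of mixed equilibria through a vanishing trace is
classical \cite{HS}; see \cite{KPT} for its use in congestion games.
Proposition~\ref{prop:generic} is a variant of the generic regularity of
potential games \cite{SMK}. Other examples in which preferences fail to determine
the dynamics can be found in \cite{ALM}.

\section{General Games and One-Round Estimates}

For a function $H$ on $K$, write $\Delta H=H(Q(t+1))-H(Q(t))$. Expectations of
increments are conditional on $Q(t)=Q$, and functions without an argument are
evaluated at $Q$. For $a=(i,\ell)$, let
\[
g_a(Q)=\alpha p_i\,\bigl(u_i(Q)-u_i(e_\ell,Q_{-i})\bigr),\qquad G_a=q_ag_a .
\]
Each $g_a$ is multiaffine, $|g_a|\le1$, and $\sum_\ell G_{i,\ell}=0$. The
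mean-field equation is the replicator equation
\begin{equation}\label{eq:ode}
dQ/dt=G(Q).
\end{equation}
Its \emph{stationary points} are the zeros of $G$ in $K$. They include all
corners. The definition of the algorithm gives
\begin{gather}
\E\Delta q_a=b\,q_ag_a+b^2(1-\alpha)p_i\,(1/m_i-q_a),\label{eq:mean}\\
|\Delta q_a|\le b,\qquad \E|\Delta q_a|\le b(2q_a+b),\qquad
\E(\Delta q_a)^2\le b^2(2q_a+b),\qquad|\Delta Q|\le2b.\label{eq:var}
\end{gather}
Only one player moves in a round. Hence a multiaffine $H$ satisfies
$\Delta H=\nabla H\cdot\Delta Q$, and
\begin{equation}\label{eq:affine}
\E\Delta H=b\,\nabla H\cdot G+\mathcal O(b^2).
\end{equation}
Each possible exploration move has probability at least
$\mu=\min_i(1-\alpha)p_i/m_i$. This alone gives the almost sure assertion.

\begin{theorem}\label{th:as}
For every game there is $c>0$ such that, if $b\le c\eps$, then $T(\eps)<\infty$
from every initial state.
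\end{theorem}

\begin{proof}
Let $z$ be a Nash equilibrium, possibly mixed. An exploration move of player $i$
leads to $q_i'$ with $q_i'-z_i=(1-b^2)(q_i-z_i)+b^2(e_j-z_i)$. Average the squared
norm over $j$ with weights $z_{i,j}$. The cross term vanishes, so some $j$ gives
$|q_i'-z_i|^2\le(1-b^2)|q_i-z_i|^2+b^4$. Choose $N$ with $2(1-b^2)^N\le b^2$. Then
$N$ suitable moves of each player give $|q_i-z_i|^2\le2b^2$ for all $i$, and hence
$R(Q)\le Cb\le\eps$. Thus $\tau\le nN$ with probability at least $\mu^{nN}$ from
every state, and $T(\eps)\le nN\mu^{-nN}$.
\end{proof}

For time bounds we use quantities that grow geometrically in expectation, with a
small additive push that starts them from zero. A smoothed logarithm turns such
growth into steady progress.

\begin{definition}[Growth]
Let $0<\lambda\le1\le B$. A function $W$ \emph{grows at rate $\lambda$} at $Q$,
with constant $B$, if for some number $\omega\ge|W(Q)|$,
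\[
|\Delta W|\le Bb,\qquad \E\Delta W\ge b(\lambda\omega+b)/B,\qquad
\E(\Delta W)^2\le Bb^2(\omega+b).
\]
\end{definition}

For example, by \eqref{eq:mean} and \eqref{eq:var} with $\omega=q_a$,
\begin{equation}\label{eq:example}
\text{if } g_a(Q)\ge\lambda\ge2b,\text{ then $q_a$ grows at rate $\lambda$ at $Q$,
with constant } 2/\mu .
\end{equation}

\begin{lemma}\label{lem:log}
Let $\delta=2B^2b/\lambda$ and $f(w)=\arsinh(w/\delta)$. If $W$ grows at rate
$\lambda$ at $Q$ with constant $B$, then $\E\Delta f(W)\ge\lambda b/(4B^3)$.
\end{lemma}

\begin{proof}
We have $f'(w)=(w^2+\delta^2)^{-1/2}$ and $|f''|\le f'/(2\delta)$. Hence
\begin{equation}\label{eq:slow}
f'(w')\le2f'(w)\quad\text{whenever } |w'-w|\le\delta .
\end{equation}
Since $|\Delta W|\le\delta$, Taylor's formula gives
$\Delta f(W)\ge f'(W)\bigl(\Delta W-(\Delta W)^2/\delta\bigr)$. By the choice of
$\delta$, we have $\E(\Delta W)^2/\delta\le b(\lambda\omega+b)/(2B)$. Therefore
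\[
\E\Delta f(W)\ge\frac1{\omega+\delta}\cdot\frac{b(\lambda\omega+b)}{2B}
\ge\frac{\lambda b}{4B^3}.
\]
\end{proof}

As $f'$ is even and decreases with $|w|$, and $\delta\ge b$, we also have, for
all $w$ and all $d\ge0$,
\begin{equation}\label{eq:range}
f(w+d)-f(w)\le2f(d/2)\le2\log(1+d/b).
\end{equation}

\section{Lyapunov Games, Potential Games and Counterexamples}

\begin{definition}[Lyapunov Function \cite{BC}]
A $\mathcal C^1$ function $F:K\to[0,\infty)$ is a \emph{Lyapunov function} if
$D=-\nabla F\cdot G$ is positive wherever $G\ne0$.
\end{definition}

If $\phi\ge0$ is an exact potential, its multiaffine extension $F$ is a Lyapunov
function, because
\begin{equation}\label{eq:potential}
D=\sum_{i,\ell}q_{i,\ell}\,g_{i,\ell}^2/(\alpha p_i)\ge|G|^2 .
\end{equation}

\begin{lemma}\label{lem:dom}
If $F$ is a multiaffine Lyapunov function, then $g_a\le CF$ on $K$ for all $a$.
\end{lemma}

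\begin{proof}
Both sides are multiaffine, so it is enough to show that $F(s)>0$ at each corner
$s$ with $g_{i,\ell}(s)>0$. At the midpoint of the edge from $s$ to
$s'=(e_\ell,s_{-i})$, the vector $G$ is a positive multiple of $s'-s$. As $F$ is
affine on this edge, $F(s)>F(s')\ge0$.
\end{proof}

\begin{definition}[Hyperbolic Game]
Let $X=\{x:\sum_\ell x_{i,\ell}=0\text{ for all }i\}$. A game is
\emph{hyperbolic} if, at each stationary point $z$, the derivative $A:X\to X$ of
$G$ has no eigenvalue of real part zero.
\end{definition}

The stationary points are then isolated, hence finite in number. Call $a$
\emph{unused} at $z$ if $z_a=0$, and let $Y\subset X$ be the tangent space of the
smallest face of $K$ containing $z$. Since $G_a=q_ag_a$, we have
$(Ax)_a=g_a(z)x_a$ for unused $a$. So $A$ preserves $Y$, and its eigenvalues are
those of $A|_Y$ together with the numbers $g_a(z)$ for unused $a$.

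The three propositions below describe the scope of the time bounds. They are not
used in their proofs.

\begin{proposition}\label{prop:generic}
For Lebesgue almost every $\phi$, a game with exact potential $\phi$ is
hyperbolic.
\end{proposition}

\begin{proof}
Let $F$ be the multiaffine extension of $\phi$. On the relative interior of a
face with tangent space $Y$, we have $G=-H\nabla_YF$, where $H(Q)$ has diagonal
blocks $\alpha p_i(\operatorname{diag}q_i-q_iq_i^{\top})$ and is positive definite
on $Y$. Adding multiples of the used $q_a$ to $F$ shifts $\nabla_YF$ arbitrarily.
Adding a multiple of an unused $q_a$ shifts $g_a$ and leaves $\nabla_YF$
unchanged. So $\nabla_YF$, and each pair $(\nabla_YF,g_a)$ with $a$ unused, are
submersions as functions of $(Q,\phi)$. By the parametric form of Sard's theorem,
for almost every $\phi$ they have $0$ as a regular value as functions of $Q$. At
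a stationary point of the face, the Hessian $\nabla_Y^2F$ is then invertible,
and, by counting dimensions, $g_a\neq0$ for unused $a$. Finally,
$A|_Y=-H\nabla^2_YF$ is similar to an invertible symmetric matrix.
\end{proof}

\begin{proposition}\label{prop:ordinal}
Some ordinal potential game has no Lyapunov function.
\end{proposition}

\begin{proof}
Four players choose $s_i\in\{-1,1\}$. Let $\phi=s_1s_2s_3s_4$, let the costs be
$2\phi+s_1s_2$, $2\phi-s_1s_2$, $2\phi$ and $2\phi$, and let $\gamma$ be affine
with negative slope on $[-3,3]$. A deviation changes $2\phi$ by $\pm4$ and
$s_1s_2$ by at most $2$, so $\phi$ is an ordinal potential. Let $y_i$ be the mean
of $s_i$. The set $y_3=y_4=0$ is invariant under \eqref{eq:ode}, and on it the
first two players play matching pennies:
\[
\dot y_1=-\kappa_1(1-y_1^2)y_2,\qquad \dot y_2=\kappa_2(1-y_2^2)y_1,\qquad
\kappa_1,\kappa_2>0 .
\]
The curve $(1-y_1^2)^{\kappa_2}(1-y_2^2)^{\kappa_1}=1/2$ is compact, invariant and
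free of stationary points. A Lyapunov function could not attain a minimum on it.
\end{proof}

Now let $\Gamma_n$ be the game in which $n$ players choose $0$ or $1$. Everybody
pays $1$ if all choose $1$, and pays $0$ otherwise. Assume
$d=\gamma(0)-\gamma(1)>0$. Let $x_i$ be the probability that player $i$ chooses
$1$, and let $F=x_1\cdots x_n$. Then $u_i=2-\gamma(0)+dF$. So $\Gamma_n$ is an
exact potential game, $F$ is a multiaffine Lyapunov function, and $R=dF$.

\begin{proposition}\label{prop:lower}
Fix $C_0$, on which constants may now depend. Let $b\le C_0\eps$, with $\eps$
small.
\begin{enumerate}
\item[(i)] The game $\Gamma_1$ is hyperbolic, and from $x_1=1/2$ we have
$T(\eps)\ge\frac1{2b}\log\frac d{4\eps}$. Hence $T(\eps)$ is not
$\mathcal O(F(Q(0))/\eps)$.
\item[(ii)] For $n\ge2$, the game $\Gamma_n$ has an initial state with
$F(Q(0))\le C\eps$ and $bT(\eps)\ge c\,\eps^{-1+1/n}$. Hence $bT(\eps)$ is not
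$\mathcal O(F(Q(0))/\eps)$ with a constant independent of $Q(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Equation \eqref{eq:ode} reads $\dot x_1=-\alpha d\,x_1(1-x_1)$, with two
simple zeros. Each round multiplies $x_1$ by at least $1-b\ge e^{-2b}$, and an
$\eps$-Nash equilibrium has $d\,x_1\le2\eps$ by \eqref{eq:regret}.

(ii) Start from $x_i=\xi=2(2\eps/d)^{1/n}$ for all $i$. Let
$S=\sum_i(x_i-\xi)^2$, and let $\sigma$ be the first round with $S\ge\xi^2/4$.
Before $\sigma$ we have $\xi/2<x_i<3\xi/2$, so $2\eps<dF\le C\eps$. Thus
$\sigma\le\tau$. Also, before $\sigma$, \eqref{eq:mean} and \eqref{eq:var} give
$|\E\Delta x_i|\le bF+b^2\le Cb\eps$ and $\E(\Delta x_i)^2\le Cb\eps\xi$, whence
$\E\Delta S\le Cb\eps\xi$. If $T(\eps)$ is finite, summing up to $\sigma$ yields
$\xi^2/4\le Cb\eps\xi\,T(\eps)$.
\end{proof}

\section{Time Bounds for Multiaffine Lyapunov Games}

From now on $F$ is a multiaffine Lyapunov function. By \eqref{eq:affine},
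\begin{equation}\label{eq:F}
\E\Delta F\le-bD+Cb^2 .
\end{equation}
We look for a function $V\ge0$ with $\E\Delta V\le-cb$ outside the $\eps$-Nash
equilibria. Foster's criterion (Proposition~\ref{prop:foster}) then gives
$bT(\eps)\le CV(Q(0))$. Away from the stationary points, $F$ does the job. Near
them, we add the logarithm of a growing quantity.

\vspace{0.2cm}
\textbf{Hyperbolic games.}
Here a linear or quadratic function grows near each stationary point.

\begin{lemma}\label{lem:local}
Let $z$ be a stationary point of a hyperbolic game. There are a polynomial $W_z$,
a ball around $z$ in $K$, and constants $B,c,C$, all independent of $b$ and
$\eps$, such that:
\begin{enumerate}
\item[(a)] if $b\le c\eps$, then $W_z$ grows at rate $1$, with constant $B$, at
each point of the ball that is not an $\eps$-Nash equilibrium;
\item[(b)] $\max_KW_z-W_z\le CF$ on the ball.
\end{enumerate}
\end{lemma}

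\begin{proof}
Note that (b) holds on a small ball as soon as $F(z)>0$.

\emph{Case 1: $z$ is a corner, but not a Nash equilibrium.} Take $W_z=q_a$, where
$g_a(z)>0$. Then (a) follows from \eqref{eq:example} with $\lambda=g_a(z)/2$, on
taking $B=2/(\mu\lambda)$. Lemma~\ref{lem:dom} gives $F(z)>0$.

\emph{Case 2: $z$ is a corner and a Nash equilibrium.} Let $J$ be the set of
unused $a$. For $a\in J$ the eigenvalue $g_a(z)$ is not zero, so $g_a\le-c$ near
$z$. Take $\omega=\sum_{a\in J}q_a$ and $W_z=-\omega$. By \eqref{eq:mean},
$\E\Delta W_z\ge cb\omega-b^2$. Outside the $\eps$-Nash equilibria we have
$\eps<R(Q)\le C|Q-z|\le C\omega$. So $\E\Delta W_z\ge cb(\omega+b)$ once $b/\eps$
is small enough, and \eqref{eq:var} gives the rest of (a). For (b),
Lemma~\ref{lem:dom} gives
$c\omega\le-\sum_{a\in J}q_ag_a=\sum_{a\notin J}q_ag_a\le CF$.

\emph{Case 3: $z$ is not a corner.} The smallest face containing $z$ then has two
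adjacent corners. By hyperbolicity at these corners, the player in whom they
differ is not indifferent between them. So $F$ is positive at one of them by
Lemma~\ref{lem:dom}, and $F(z)>0$.

Write $x=x^++x^-$ for the splitting of $X$ into the unstable and stable subspaces
of $A$. The quadratic forms
\[
P_\pm(x)=\int_0^\infty|e^{\mp tA}x^\pm|^2\,dt
\qquad\text{satisfy}\qquad \nabla P_\pm(x)\cdot Ax=\pm|x^\pm|^2 .
\]
We first check that the noise has an unstable component. All strategies used by
player $i$ cost the same against $z_{-i}$, so $G_i$ remains zero when she alone
moves within the face. The diagonal blocks of $A|_Y$ therefore vanish, and so
does its trace. As $Y\ne0$, it follows that $Y$ is not contained in the stable
subspace. Now $Y$ is spanned by the vectors $e_\ell-z_i$, placed in block $i$,
with $z_{i,\ell}>0$. So $P_+$ is positive on one of them. The corresponding move
$b\gamma(r_i)(e_\ell-q_i)$ has probability $\alpha p_iq_{i,\ell}$, and
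$\gamma(r_i)^2$ has positive mean under every pure profile. Hence
$\E P_+(\Delta Q)\ge cb^2$ near $z$.

Since $P_-(\Delta Q)\le Cb^2$, we can fix $N\ge1$ so that $P=NP_+-P_-$ satisfies
$\E P(\Delta Q)\ge b^2$ near $z$. Moreover $\nabla P(x)\cdot Ax\ge|x|^2/2$. Take
$W_z(Q)=P(x)$ with $x=Q-z$. Then
$\Delta W_z=\nabla P(x)\cdot\Delta Q+P(\Delta Q)$, and
$\E\Delta Q=bAx+\mathcal O(b|x|^2+b^2)$. On a small ball this gives
\[
|\Delta W_z|\le Cb(|x|+b),\qquad
\E\Delta W_z\ge\tfrac12b|x|^2+b^2-C|x|\,(b|x|^2+b^2)\ge\tfrac14b\,(|x|^2+b).
\]
This is (a), with $\omega=C|x|^2$.
\end{proof}

\begin{theorem}\label{th:hyp}
For a hyperbolic game with a multiaffine Lyapunov function $F$, there are $c,C>0$
such that, for all $b\le c\eps$ and all initial states,
\[
T(\eps)\le\frac Cb\,\log\Bigl(1+\frac{F(Q(0))}b\Bigr).
\]
In particular, if moreover $b$ is of order $\eps$, then
$bT(\eps)=\mathcal O(F(Q(0))/\eps)$.
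\end{theorem}

\begin{proof}
Take one $B$ for all the stationary points $z$, and take $f$ from
Lemma~\ref{lem:log} with $\lambda=1$. Let $h_z=f(\max_KW_z)-f(W_z)$. By
\eqref{eq:range}, $0\le h_z\le CL$ on $K$. Fix $\eta>0$ such that the closed balls
of radius $3\eta$ around the points $z$ are disjoint and lie in the balls of
Lemma~\ref{lem:local}. Let $\chi_z:K\to[0,1]$ be Lipschitz, equal to $1$ within
distance $2\eta$ of $z$ and to $0$ beyond distance $3\eta$. For a constant $M$, put
\[
V=MLF+\sum_z\chi_zh_z .
\]
Suppose that $Q$ is not an $\eps$-Nash equilibrium, and write
\[
\Delta(\chi_zh_z)=\chi_z\,\Delta h_z+(h_z+\Delta h_z)\,\Delta\chi_z .
\]
By Lemmas~\ref{lem:log} and~\ref{lem:local}, the first term has expectation at
most $-cb\chi_z$. The second term is at most $CLb$.

If $Q$ is within $\eta$ of a stationary point and $2b\le\eta$, then one $\chi_z$
equals $1$ and every $\Delta\chi_z$ vanishes. By \eqref{eq:F},
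$\E\Delta V\le-cb+CMLb^2$. Otherwise $D\ge c$ by compactness, and
$\E\Delta V\le-cMLb+CLb+CMLb^2$. Choose $M$ large and then $b$ small. Since
$Lb\to0$, we get $\E\Delta V\le-cb$ in both cases. Hence
$bT(\eps)\le CV(Q(0))$.

Finally, $V\le C\log(1+F/b)$. For the terms $\chi_zh_z$ this follows from
\eqref{eq:range} and Lemma~\ref{lem:local}(b). For the term $MLF$, let
$\bar F=\max(1,\max_KF)$. By concavity,
$\log(1+F/b)\ge(F/\bar F)\log(1+\bar F/b)\ge LF/\bar F$.
\end{proof}

By Proposition~\ref{prop:lower}, the logarithm cannot be removed, and neither can
the hypothesis of hyperbolicity.

\vspace{0.2cm}
\textbf{Arbitrary multiaffine Lyapunov games.}
The stationary points may now form continua. We use only the growing quantities
$q_a$, and we let the gains $g_a$ serve as cutoffs. We need an exponent $k\ge2$
with
\begin{equation}\label{eq:loj}
|G|^k\le CD\quad\text{on }K .
\end{equation}
When $F$ extends an exact potential, $k=2$ works by \eqref{eq:potential}. In
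general, $k$ is provided by \L ojasiewicz's inequality
\cite[Corollary~2.6.7]{BCR}: if $v,w$ are continuous semialgebraic functions on a
compact semialgebraic set, and $w$ vanishes wherever $v$ does, then
$|w|^k\le C|v|$ for some $k$ and $C$. We apply it to $v=D$ and $w=|G|$. As $G$ is
bounded, $k$ may be increased.

\begin{theorem}\label{th:all}
For a game with a multiaffine Lyapunov function $F$, and $k\ge2$ as in
\eqref{eq:loj}, there are $c,C>0$ such that, for all initial states,
\[
b\le c\Bigl(\frac{\eps^2}{\log(1/b)}\Bigr)^{k}\qquad\Longrightarrow\qquad
T(\eps)\le C\,\frac{F(Q(0))}b\,\Bigl(\frac{\log(1/b)}{\eps^2}\Bigr)^{k}.
\]
\end{theorem}

\begin{proof}
Let $\rho=\eps^2/L\le1$ and $\lambda=\frac12\alpha\eps\min_ip_i$. The hypothesis
on $b$ ensures $2b\le\lambda$. Take $f$ from Lemma~\ref{lem:log} with this
$\lambda$ and $B=2/\mu$. Put
\[
h_a=f(1)-f(q_a),\qquad \psi_a=\max(g_a-\lambda,0),\qquad U=\sum_a\psi_a^2h_a .
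\]
We have the following estimates.
\begin{itemize}
\item $0\le h_a\le CL$ by \eqref{eq:range}, and
$\E|\Delta h_a|\le2f'(q_a)\,b(2q_a+b)\le6b$ by \eqref{eq:slow} and \eqref{eq:var}.
\item $\E\Delta h_a\le-c\eps b$ wherever $\psi_a>0$, by \eqref{eq:example} and
Lemma~\ref{lem:log}.
\item $\Delta(\psi_a^2)\le2\psi_a\Delta g_a+(\Delta g_a)^2$, where
$|\Delta g_a|\le Cb$ and, by \eqref{eq:affine}, $|\E\Delta g_a|\le Cb|G|+Cb^2$.
\end{itemize}
Insert them in
$\Delta(\psi_a^2h_a)=\psi_a^2\Delta h_a+(h_a+\Delta h_a)\Delta(\psi_a^2)$. As
$0\le h_a+\Delta h_a\le CL$, we get
\begin{align*}
\E\Delta(\psi_a^2h_a)
&\le\psi_a^2\,\E\Delta h_a+2\psi_ah_a\,\E\Delta g_a
+2\psi_a\,\E[\Delta h_a\Delta g_a]+CLb^2\\
&\le b\,\bigl(-c\eps\psi_a^2+CL\psi_a|G|+CLb\bigr)\\
&\le b\,\bigl(-\tfrac12c\eps\psi_a^2+CL^2|G|^2/\eps+CLb\bigr).
\end{align*}
If $Q$ is not an $\eps$-Nash equilibrium, some $\psi_a$ is at least $\lambda$.
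Summing over $a$ and using $L/\eps^3\le\rho^{-k}$, we find a constant $c_1>0$ with
\[
\eps^{-3}\,\E\Delta U\le b\,\bigl(-3c_1+C(|G|/\rho)^2+Cb\rho^{-k}\bigr).
\]
Since $k\ge2$, there is $C'$ such that $Ct^2\le c_1+C't^k$ for all $t\ge0$. By
\eqref{eq:loj}, the middle term is thus at most $c_1+M\rho^{-k}D$ for some constant
$M$. Put
\[
V=M\rho^{-k}F+\eps^{-3}U .
\]
By \eqref{eq:F} the terms in $D$ cancel, and
$\E\Delta V\le b(-2c_1+Cb\rho^{-k})\le-c_1b$ when $b\le c\rho^k$. Finally,
Lemma~\ref{lem:dom} gives $\psi_a^2\le\psi_a\le CF$. So $U\le CLF$ and
$V\le C\rho^{-k}F$, and Proposition~\ref{prop:foster} concludes.
\end{proof}

A small constant times $(\eps^2/\log(2/\eps))^k$ is an admissible step in
Theorem~\ref{th:all}. With this step, the expected number of rounds is
$\mathcal O\bigl(F(Q(0))\,\eps^{-4k}\log^{2k}(2/\eps)\bigr)$. We do not claim that
these exponents are optimal.

\appendix

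\section{A Result About Super-Martingales}

\begin{proposition}[Foster's criterion]\label{prop:foster}
Let $V:K\to[0,\infty)$ be continuous and let $\kappa>0$. If
$\E\Delta V\le-\kappa$ at every state that is not an $\eps$-Nash equilibrium, then
$T(\eps)\le V(Q(0))/\kappa$.
\end{proposition}

\begin{proof}
Summing the increments before round $\min(t,\tau)$ gives
$0\le\E[V(Q(\min(t,\tau)))]\le V(Q(0))-\kappa\,\E[\min(t,\tau)]$. Let $t\to\infty$.
\end{proof}

\end{document}
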